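# Short proofs of worst-case bounds for bi-criteria scheduling with machine assignment costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs with positive processing times are scheduled on $m$ identical machines, and placing job $j$ on machine $i$ costs $a_i+c_j$, where $a_i,c_j\ge0$. Lee et al. (2014) stated that their heuristic H2 minimizes the total completion time and, among schedules that do so, approximates the maximum machine cost within the tight factor $2-1/m$. We give a short proof, based on showing that no two machine costs differ by more than the optimum. The proof allows arbitrary tie-breaking, under which a step of the original argument fails. We also give short proofs of the other four performance guarantees of that paper, under their original assumptions.

*Keywords:* Bi-criteria scheduling; Machine assignment costs; Total completion time; Makespan; Worst-case analysis

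## 1. Introduction

A firm that distributes orders over several plants is judged by its customers on delivery times, while its own expenses depend on which plant handles which order. A natural policy is to optimize delivery first and use the remaining freedom to control cost. Leung, Lee, and Pinedo (2012) studied the complexity of such problems. Lee et al. (2014) gave fast heuristics for two of them, avoiding the linear programming used by Shmoys and Tardos (1993).

Lee et al. state five performance guarantees, in their Theorems 1, 2, 4, 5 and 6. Their Theorem 3 is a negative example and is not revisited here. We take as the main result their Theorem 2, the tight ratio $2-1/m$ for the maximum machine cost under additive costs. Its published proof has four parts: an induction with separate upper and lower estimates, a comparison with an auxiliary instance, a second pair of estimates, and a case distinction on the cheapest machine. We replace these by one inequality on oppositely ordered vectors, a direct bound on the first stage of the heuristic, and an average. We also correct two points: the comparison with the auxiliary instance can fail when processing times are tied, and the instance offered for tightness is solved optimally by H2.

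The closest earlier line of work concerns permuting the entries within the columns of a matrix to minimize the largest row sum. Hsu (1984) obtained the ratio $2-1/m$ for that problem, and Coffman and Yannakakis (1984) obtained $3/2-1/(2m)$. Adding oppositely ordered vectors is a standard step there and in the differencing method of Karmarkar and Karp (1982). Our Lemma 1 is folklore, and is implicit in the estimates of Lee et al. Its averaging step also appears in Bérczi, Liu, Reis, and Tarnawski (2026), who treat general matroid constraints.

Li (2026b) reduces the additive problem to the matrix problem when $m$ divides the number of jobs and no tie crosses a rank boundary. For the general case he develops an approximation scheme, which has a better ratio than H2 but needs rounding, enumeration and dynamic programming. He also uses, for instances with at most $m$ jobs, the pigeonhole argument that we extend in Section 3.2. We know of no earlier proof of the bound for H2 other than the original one. What is new in ours is the treatment of the first stage, where we bound differences between machine costs instead of the costs themselves.

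For the makespan problem, Kononov, Kovalyov, and Lin (2019) and Li (2026a) obtained better ratios with other algorithms. We borrow from Li (2026a) a common form for the additive and multiplicative costs.

Section 2 fixes the notation. Section 3 treats the total completion time and contains the main proof. Section 4 treats the makespan, and Section 5 concludes.

## 2. Problem description

There are $n$ jobs and $m$ identical machines, and preemption is not allowed. Job $j$ has processing time $p_j>0$ and costs $c_{ij}$ on machine $i$. We consider

(i) $c_{ij}=c_j$, (ii) $c_{ij}=a_i+c_j$, and (iii) $c_{ij}=a_i\times c_j$,

where $c_j\ge0$ and $0\le a_1\le\dots\le a_m$. The cost of a machine is the sum of the costs of its jobs. The maximum and the sum of the machine costs are denoted by $MMC$ and $TMC$. Let $J$ be the set of jobs, let $V(B)=\sum_{j\in B}c_j$, and let $c_{\max}$ and $p_{\max}$ be the largest $c_j$ and $p_j$.

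Problem LEX$(\gamma_1,\gamma_2)$ asks for a schedule that minimizes $\gamma_2$ among those that minimize $\gamma_1$. Its objective values are $\gamma_1^*$ and $\gamma_2^*$. An $(\alpha,\beta)$-approximation always returns a schedule with $\gamma_1\le\alpha\gamma_1^*$ and $\gamma_2\le\beta\gamma_2^*$.

Positivity of the processing times is implicit in Lee et al., and their Theorem 2 needs it. With two jobs of zero length and zero cost and $(a_1,a_2)=(0,1)$, we would have $MMC^*=0$, while H2 below has cost 1.

## 3. Total completion time and maximum machine cost

Write $n=(k-1)m+\ell$ with $1\le\ell\le m$. List the jobs by nondecreasing processing time, breaking ties arbitrarily. Cut the list into *ranks* $R_1,\dots,R_k$, the first of size $\ell$ and the others of size $m$. A schedule is an *SPT schedule* if, for some such list, each machine processes at most one job of each rank, in rank order and without idle time.

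The SPT schedules are exactly those that minimize $\sum C_j$ (Conway, Maxwell, & Miller, 1967). Indeed, the $q$th job from the end of a machine contributes $qp_j$ to the sum, and each multiplier $q$ is available $m$ times. The sum is therefore least exactly when the $n$ smallest multipliers are used and a longer job never has a larger multiplier. In particular, an SPT schedule has $\ell$ machines with $k$ jobs and $m-\ell$ machines with $k-1$ jobs.

Throughout this section, $T=MMC^*$ and $\sigma^*$ is an SPT schedule attaining it. Its ranks need not be those chosen by a heuristic.

For $x\in\mathbb R^m$, let $\delta(x)=\max_i x_i-\min_i x_i$. Call $x$ and $y$ *opposite* if $(x_i-x_h)(y_i-y_h)\le0$ for all $i,h$.

**Lemma 1.**
(a) *If $x$ and $y$ are opposite, then $\delta(x+y)\le\max\{\delta(x),\delta(y)\}$.*
(b) *Every $x\in\mathbb R^m$ satisfies $m\max_i x_i\le\sum_i x_i+(m-1)\delta(x)$.*

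**Proof.** (a) The numbers $x_i-x_h$ and $y_i-y_h$ have opposite signs, or one is zero, so their sum is no larger in absolute value than the larger of the two. (b) Each of the other $m-1$ coordinates is within $\delta(x)$ of the largest. □

### 3.1. The special case $c_{ij}=c_j$

**Heuristic H1** (Lee et al., 2014)

1. Form the ranks, and start with empty job sets $B_1,\dots,B_m$.
2. For $r=1,\dots,k$, order the sets by nondecreasing $V(B_i)$ and the jobs of $R_r$ by nonincreasing $c_j$. Append the first job to the first set, the second job to the second set, and so on.

Each round adds to the vector $v=(V(B_1),\dots,V(B_m))$ an opposite vector with entries in $[0,c_{\max}]$. By Lemma 1(a), at all times

$$\delta(v)\le c_{\max}.\tag{1}$$

**Theorem 1.** *For $c_{ij}=c_j$, H1 is a $(1,2-1/m)$-approximation for LEX$(\sum C_j,MMC)$, and the ratio is tight.*

**Proof.** H1 returns an SPT schedule. Since $V(J)\le mT$ and $c_{\max}\le T$, Lemma 1(b) and (1) give $m\max_i v_i\le(2m-1)T$.

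For tightness, take $m$ jobs of each of the lengths $1,2,3,4$. The jobs of $R_1$ cost zero. Each of $R_2$ and $R_3$ has costs $0,1,\dots,m-1$. In $R_4$, one job costs $m$ and the others cost zero. After three rounds every machine has cost $m-1$, so H1 ends with $2m-1$. However, $T=m$: place the job of cost $m$ with jobs of cost zero, and pair cost $t$ in $R_2$ with cost $m-t$ in $R_3$ for $1\le t<m$. □

### 3.2. The special case $c_{ij}=a_i+c_j$

**Heuristic H2** (Lee et al., 2014)

1. Form the ranks, and let $g_1\ge\dots\ge g_\ell$ be the values $c_j$ in $R_1$. Put the job with value $g_i$ on machine $i$, and set
$$A_i=ka_i+g_i\quad(i\le\ell),\qquad A_i=(k-1)a_i\quad(i>\ell).$$
2. Apply H1 to $J\setminus R_1$, obtaining $m$ sets of $k-1$ jobs each.
3. Give one set to each machine, matching nondecreasing values of $V$ with nonincreasing values of $A_i$.

If $v_i$ is the $V$-value of the set given to machine $i$, then $A$ and $v$ are opposite, and the vector of machine costs is $Z=A+v$.

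**Theorem 2.** *For $c_{ij}=a_i+c_j$ and any tie-breaking, H2 is a $(1,2-1/m)$-approximation for LEX$(\sum C_j,MMC)$, and the ratio is tight.*

**Proof.** H2 returns an SPT schedule, and it gives the $\ell$ extra jobs to the machines with the smallest $a_i$. Hence $\sum_i Z_i\le TMC(\sigma^*)\le mT$. By Lemma 1(b), it suffices to prove $\delta(Z)\le T$. Since $\delta(v)\le c_{\max}\le T$ by (1), Lemma 1(a) reduces this to

$$A_i-A_h\le T\qquad\text{for all }i\ne h.$$

If $i>\ell$, then $A_i=(k-1)a_i\le T$, because machine $i$ has at least $k-1$ jobs in $\sigma^*$.

Let $i\le\ell$. We have $A_h\ge g_i$ for $h<i$ and $A_h\ge(k-1)a_i$ for $h>i$, so

$$A_i-A_h\le\max\{ka_i,\ a_i+g_i\}.$$

One of the $\ell$ machines with $k$ jobs in $\sigma^*$ has index at least $i$, so $ka_i\le T$. Now consider the $i$ jobs with values $g_1,\dots,g_i$. If $\sigma^*$ puts one of them on a machine of index at least $i$, then $a_i+g_i\le T$. Otherwise two of them share a machine. Then $2g_i\le T$ and $k\ge2$, so also $2a_i\le T$, and again $a_i+g_i\le T$.

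For tightness, take the instance of Theorem 1 with all $a_i=0$. Then $A=0$, and Step 2 produces a set of cost $2m-1$, while $T=m$. □

**Remark 1.** The original proof asserts that $\max_i A_i\le T$, which can fail under ties. Take $(a_1,a_2)=(0,1)$ and four unit jobs with $c_j=1,1,0,0$, the first two forming $R_1$. Then $A=(1,3)$, but putting the first two jobs on machine 1 gives $T=2$. This is why we bound the differences $A_i-A_h$.

**Remark 2.** Our tight instance is that of Lee et al. with a rank of zero cost added in front. Without that rank, H2 matches $A$-values $m-1,\dots,0$ with $V$-values $1,\dots,m$ and is optimal.

### 3.3. The special case $c_{ij}=a_i\times c_j$

As in Theorem 4 of Lee et al., let $m\ge2$ and $a_1=\dots=a_{m-1}=1\le a_m$. Add $m-\ell$ dummy jobs of zero length and cost to $R_1$, so that every machine receives exactly one job of each rank.

**Heuristic H4** (Lee et al., 2014)

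1. If $a_m\ge2$, choose distinct jobs $j_1,\dots,j_k$ of least total $c$-value such that each $p_{j_r}$ lies between the shortest and longest processing times in $R_r$. (This is a transportation problem.) Put them on machine $m$, and apply H1 to the remaining jobs and machines.
2. If $a_m<2$, apply H1 to all jobs. Then exchange two sets so that machine $m$ holds one of least $V$-value.

The selections allowed in Step 1 are exactly those that machine $m$ can receive in an SPT schedule. In one direction, the lengths occurring in a rank do not depend on tie-breaking. In the other, the list is sorted, so the length $p_{j_r}$ occurs in $R_r$, and permuting jobs of equal length moves every $j_r$ into $R_r$. Deleting these jobs leaves a sorted list with ranks of size $m-1$. Thus H4 returns an SPT schedule.

**Theorem 3.** *For $c_{ij}=a_i\times c_j$ with $m\ge2$ and $a_1=\dots=a_{m-1}=1\le a_m$, H4 is a $\bigl(1,2-\frac1{2(m-1)}\bigr)$-approximation for LEX$(\sum C_j,MMC)$.*

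**Proof.** The schedule $\sigma^*$ shows that $c_{\max}\le T$ and $V(J)\le(m-1+1/a_m)T$.

If $a_m\ge2$, machine $m$ has the least cost it can have in an SPT schedule, which is at most $T$. By (1) and Lemma 1(b) for $m-1$ machines, every other machine costs at most

$$\frac{(m-\frac12)T+(m-2)T}{m-1}=\Bigl(2-\frac1{2(m-1)}\Bigr)T.$$

If $a_m<2$, then (1) and Lemma 1(b) bound the $V$-value of every set by $(2-1/m)T$. Machine $m$ costs at most

$$\frac{a_mV(J)}m\le\frac{a_m(m-1)+1}m\,T\le\Bigl(2-\frac1m\Bigr)T.$$

Finally, $1/m\ge 1/(2(m-1))$ for $m\ge2$. □

## 4. Makespan and total machine cost

Write $c_{ij}=a_iw_j+b_j$ with $w_j\ge0$. Additive costs have $(w_j,b_j)=(1,c_j)$, and multiplicative costs have $(w_j,b_j)=(c_j,0)$. In these two cases the following procedure is, respectively, heuristic H5 and heuristic H6 of Lee et al.

**Heuristic H5/H6**

1. Compute $L$ with $C^*_{\max}\le L\le\rho C^*_{\max}$.
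2. List the jobs by nonincreasing $w_j/p_j$.
3. For $i=1,\dots,m$, move jobs from the front of the list to machine $i$ until its load is at least $L$ or the list is empty.

Lee et al. take $L$ to be the makespan of list scheduling in nonincreasing order of processing time (LPT). For this rule, $\rho=\frac43-\frac1{3m}$ (Graham, 1969).

The proof below handles both heuristics at once. It uses the familiar layer-cake argument for rearrangement inequalities (Lieb & Loss, 2001). The principle behind it is the optimality of the north-west corner rule (Hoffman, 1963).

**Theorem 4.** *For $c_{ij}=a_iw_j+b_j$ with $a_i,w_j\ge0$, H5/H6 is a $(1+\rho,1)$-approximation for LEX$(C_{\max},TMC)$. With LPT in Step 1, it is a $\bigl(\frac73-\frac1{3m},1\bigr)$-approximation.*

**Proof.** All jobs are assigned because $\sum_jp_j\le mL$. No load exceeds $L+p_{\max}\le(1+\rho)C^*_{\max}$.

For a schedule $\sigma$ and $s,t\ge0$, let $F_\sigma(s,t)$ be the total length of the jobs with $w_j/p_j>t$ that $\sigma$ puts on machines with $a_i>s$. Job $j$ on machine $i$ contributes $p_j$ on a rectangle of area $a_iw_j/p_j$, so

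$$TMC(\sigma)=\sum_jb_j+\int_0^\infty\!\!\int_0^\infty F_\sigma(s,t)\,ds\,dt.$$

Fix $s$ and $t$. The machines with $a_i\le s$ are $1,\dots,q$ for some $q\ge0$. The jobs with $w_j/p_j>t$ form an initial segment of the list, of total length $P$, say. Every schedule of makespan at most $L$ has $F\ge\max\{0,P-qL\}$. The heuristic has $F\le\max\{0,P-qL\}$, because it passes machine $q$ only after placing at least $qL$ units of work from the front of the list. Integrating, its total cost is at most that of any schedule of makespan at most $L$, and hence at most $TMC^*$. □

## 5. Conclusions

We have proved the five guarantees of Lee et al. (2014), for the same heuristics and with the same constants. Table 1 gives the correspondence.

**Table 1.** The guarantees and their proofs.

| Lee et al. | Heuristic | Ratio | Here | Argument |
|---|---|---|---|---|
| Theorem 1 | H1 | $(1,2-\frac1m)$, tight | Theorem 1 | Lemma 1 |
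| Theorem 2 | H2 | $(1,2-\frac1m)$, tight | Theorem 2 | Lemma 1 and pigeonhole |
| Theorem 4 | H4 (one costlier machine) | $(1,2-\frac1{2(m-1)})$ | Theorem 3 | Lemma 1 |
| Theorems 5, 6 | H5, H6 | $(\frac73-\frac1{3m},1)$ | Theorem 4 | One pointwise comparison |

The proof of Theorem 2 also simplifies the heuristic. Lemma 1(a) does not depend on the order in which vectors are added, so the separate schedule in Step 2 of H2 is unnecessary. Starting from the costs $A_i$ and adding $R_2,\dots,R_k$ by the rule of H1 gives the same upper bound. It would be interesting to know whether an equally short argument gives a constant ratio for the maximum machine cost under arbitrary multiplicative costs.
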